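# Blind Chunking: Three Sliding Windows Attain the Optimal 5/6 Ratio on Position-Independent Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised chunkers for retrieval-augmented generation (RAG) need question–evidence pairs, which a newly indexed document does not have. We ask how well the hit-gated coverage objective of QESChunker can be served by a *blind* index, chosen without seeing any question. Let $\beta$ be the storage budget per block. For arbitrary questions, we determine the minimax coverage exactly. It is piecewise linear in $\beta$, with corners only at integers, and is attained by dividing the document between two sliding windows. For questions whose distribution does not depend on position, we compare with the best index that knows the distribution. At integer $\beta$, one sliding window is optimal for all such distributions at once. At the customary 20% overlap, the window's worst-case ratio is exactly $1/2$, and it can cover less than a partition does. A mixture of at most three windows achieves ratio $5/6$ at every budget, and no blind index does better at $\beta=3/2$.

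## 1 Introduction

A RAG system indexes a document as a set of chunks (Lewis et al., 2020). Zhao et al. (2026) turn the choice of chunks into an optimization problem. Under their *hit gate*, an evidence block counts as retrieved when some chunk contains both it and one of the question's top-ranked blocks. Their method, QESChunker, fits an index to known questions under a storage budget. They name cold-start documents as a limitation.

The usual fallback is a sliding window with an overlap chosen by convention. The hit gate makes it possible to ask whether this is right: **which index is optimal when no questions are available, and how much does it lose?**

Evenly spaced windows look like the obvious answer. However, evidence can be reached from a hit on its left or from a hit on its right. The chunk starts that cover it therefore form two intervals, which join into one arc modulo the chunk length. A window whose stride divides the chunk length respects this arc. Other strides can fold the two intervals onto each other and waste half of the storage.

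We make three contributions.

1. **An exact minimax curve.** We find the best coverage that a blind index can guarantee to a pair, in terms of the budget and the number of chunks able to cover the pair. One mixture of two windows attains the whole curve. Until the number of fitting questions is comparable to the number of chunks, supervision cannot improve this worst case (§4).

2. **The exact ratio of the sliding window.** On position-independent questions, the window is optimal when $\beta$ is an integer. Otherwise, for $\beta>1$, its worst-case ratio is $\max\{1/2,\ \beta-\lfloor\beta\rfloor\}$ (§5.1).

3. **The optimal blind ratio.** Three windows achieve $5/6$ at every budget, even against indices with variable chunk lengths. This constant is best possible (§5.2).

## 2 Related Work

**Chunking and overlap.** Half-overlapping passages go back at least to Callan (1994). Bennani and Moslonka (2026) measure no benefit from 10–20% overlap, and Zhao et al. (2026) use windows with 20% overlap as baselines. We know of no earlier optimality result or impossibility bound for blind indices under the hit gate.

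**Budgeted coverage.** The greedy algorithm used by QESChunker has ratio about $0.429$ on general submodular objectives (Baliga et al., 2026). Partial enumeration gives $1-1/e$ (Sviridenko, 2004), and geometric structure allows more (Chaplick et al., 2018; Bhore et al., 2026). All of these algorithms read the elements to be covered, whereas our indices do not.

**Covering by translates.** Newman (1967) and Frankl et al. (2022) study coverings of the integers by translates of a finite set. The closest result to ours is that of Bollobás et al. (2011, Theorem 10.1): the optimal worst-case covering efficiency of a union of two intervals is $2/3$. There the set is known and the covering must be complete. We maximize partial coverage at a prescribed density, for all two-interval shapes of a fixed span at once. Dumitrescu and Tkadlec (2021) consider simultaneous piercing for rectangles.

**Borrowed techniques.** A window with a random phase is systematic sampling (Madow, 1949). Lemma 2 is a double count in the style of Katona's (1972) cycle method. Lemma 3 uses the path case of Hunter's (1976) bound on the measure of a union.

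## 3 Problem Setup and Blind Indices

### 3.1 Pairs, types, and slack

A chunk is an interval of at most $L$ atomic blocks, and its cost is its number of blocks. It is *full* if it has exactly $L$ blocks. Our upper bounds allow all lengths and our constructions use only full chunks, so a minimum length plays no role.

A *pair* consists of an evidence block $r$ and a hit set $H$. A chunk covers the pair if it contains $r$ and meets $H$. The coverage term of QESChunker is a weighted fraction of covered pairs, and we study this term alone.

Let $d_-$ and $d_+$ be the distances from $r$ to the nearest hits weakly to its left and right, or $\infty$ if there is none. The pair's *type* $\tau=(\alpha,\gamma)$ and *slack* $s$ are

$$
\alpha=(1-d_-/L)_+,\qquad \gamma=(1-d_+/L)_+,\qquad s=\min\{1,\alpha+\gamma\}.
$$

Exactly $sL$ full chunks cover the pair. Any $\alpha,\gamma\in\{0,1/L,\dots,1-1/L\}$ can be realized with at most two hits.

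Identify block $i$ with the real interval $[(i-1)/L,\ i/L)$, so that full chunks have length $1$. A full chunk covers a pair of type $\tau$ at block $0$ exactly when its first block lies in

$$
I(\tau)=[-1,\,-1+\alpha)\ \cup\ [-\gamma,\,0). \tag{1}
$$

Dually, a chunk $C=[a,b)$ covers a pair of type $\tau$ exactly when the evidence block lies in

$$
T(C)=[a,\ b-1+\gamma)\ \cup\ [a+1-\alpha,\ b). \tag{2}
$$

Intervals with reversed endpoints are empty, and $|\cdot|$ denotes real length.

### 3.2 Indices and demands

We first work on an infinite document. An *index* $\mathsf S$ is a random set of chunks whose law is invariant under shifts by one block. The *depth* of a block is the number of chunks containing it, and the *rate* of $\mathsf S$ is the expected depth. Throughout,

$$
0<\beta\le L,\qquad q=\lfloor\beta\rfloor,\qquad t=\beta-q.
$$

Let $\operatorname{cov}(\mathsf S;\tau)$ be the probability that $\mathsf S$ covers a given pair of type $\tau$. A *stationary demand* $D$ is a distribution on types, used at every position. Define

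$$
\operatorname{cov}(\mathsf S;D)=\mathbb E_{\tau\sim D}\operatorname{cov}(\mathsf S;\tau),\qquad
\mathrm{OPT}_\beta(D)=\sup_{\operatorname{rate}(\mathsf S)\le\beta}\operatorname{cov}(\mathsf S;D).
$$

The supremum may exploit $D$. A *blind* index is chosen from $L$ and $\beta$ alone.

The *sliding window* $\mathsf W_\rho$, for $0<\rho\le L$, takes a uniformly shifted copy of the lattice $\rho^{-1}\mathbb Z$. It starts a full chunk at each block containing a lattice point, and has rate $\rho$. Thus $\mathsf W_1$ is a partition, $\mathsf W_{5/4}$ has 20% overlap, and $\mathsf W_2$ has 50% overlap. We let $\mathsf W_0$ be empty. Convex combinations of indices denote probabilistic mixtures.

### 3.3 Finite documents

For a chunk set $S$ on $n>2L$ blocks, let $f_D(S)$ be its coverage when the evidence block is uniform and the type is drawn from $D$. Hits outside the document are discarded.

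**Proposition 1 (Transfer to hard budgets).**

(a) Every $S$ of cost at most $\beta n$ satisfies $f_D(S)\le \mathrm{OPT}_\beta(D)$.

(b) Let $\mathsf S$ be a rate-$\beta$ mixture of at most three windows, each of rate $0$ or at least $1$. There is a random chunk set on $n$ blocks that always costs at most $\beta n$ and covers each pair of type $\tau$ with $L<r\le n-L$ with probability at least $\operatorname{cov}(\mathsf S;\tau)-6L/n$.

*Proof sketch.* For (a), repeat $S$ periodically and shift it at random. For (b), give each window a stretch of the document proportional to its weight. Appendix A has the details. ∎

So the benchmark is at least as strong as every supervised index on a finite document, and our constructions fit a hard budget.

## 4 Setting 1: Arbitrary Questions

Here the questions may have any positions, weights and evidence sets. We seek a guarantee for each pair, which extends to the coverage term by linearity.

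### 4.1 The gate is an arc

**Lemma 1.** Let $\tau$ have slack $s$.

(a) Every index of rate at most $\beta$ has $\operatorname{cov}(\mathsf S;\tau)\le\min\{1,\beta s\}$.

(b) For an integer $k\le L$, $\operatorname{cov}(\mathsf W_k;\tau)=\min\{1,ks\}$.

*Proof.* (a) Let $\delta=1-|C|$. Since $(\alpha-\delta)_+\le\alpha|C|$ and $(\gamma-\delta)_+\le\gamma|C|$, equation (2) gives $|T(C)|\le s|C|$. Let $\pi_\ell$ be the probability that a given chunk of $\ell$ blocks is selected. The rate is $\sum_\ell\ell\pi_\ell$, and the expected number of chunks covering the pair is at most $\sum_\ell s\ell\pi_\ell$.

(b) The case $k=0$ is trivial. Otherwise the lattice is invariant under translation by $1$. It therefore meets the set (1) exactly when it meets $[-\gamma,0)\cup[0,\alpha)$, which is a single interval of length $\alpha+\gamma$. ∎

### 4.2 The minimax curve

Define

$$
\mathsf M_\beta=(1-t)\mathsf W_q+t\,\mathsf W_{q+1},\qquad
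V(\beta,s)=(1-t)\min\{1,qs\}+t\min\{1,(q+1)s\}.
$$

**Theorem 1 (Minimax coverage).** The blind index $\mathsf M_\beta$ has rate $\beta$ and covers every pair of slack $s$ with probability $V(\beta,s)$. For each $s\in\{1/L,\dots,1\}$, some demand $D_s$ on types of slack $s$ has $\mathrm{OPT}_\beta(D_s)=V(\beta,s)$.

No index of rate $\beta$ can therefore guarantee more at any slack. In particular, covering every pair of slack $s$ with certainty needs rate $\lceil 1/s\rceil$, although rate $1/s$ suffices when each question has one hit.

The hard demands are as follows. Let $N$ divide $L$ and let $1\le k<N$. The demand $D_{N,k}$ puts mass $(N-k+1)/N$ on the type $(k/N,0)$, and mass $1/N$ on each type $(i/N,(k-i)/N)$ with $1\le i<k$.

**Lemma 2 (Circle bound).** $\mathrm{OPT}_\beta(D_{N,k})\le V(\beta,k/N)$.

*Proof.* Put $s=k/N$. The full chunks containing block $0$ have their first blocks in $[-1,0)$. Divide this interval into $N$ equal cells and arrange them in a cycle. Each of the $N$ cyclic runs of $k$ cells is the set of covering starts of one pair:

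- The run of cells $i+1,\dots,i+k$, for $0\le i\le N-k$, belongs to the pair of type $(s,0)$ at block $iL/N\ge0$. Its only hit is at block $(i+k-N)L/N\le0$.
- The run made of the first $i$ and last $k-i$ cells, for $1\le i<k$, belongs to the pair of type $(i/N,(k-i)/N)$ at block $0$.

The types of these $N$ pairs have distribution $D_{N,k}$. Every chunk that covers one of them contains block $0$. Such a chunk lies inside a full chunk, whose first block is in one cell and hence in exactly $k$ runs. So each chunk covers at most $k$ of the pairs.

If block $0$ has depth $Z$, the covered fraction is thus at most $\min\{1,Zs\}$. This equals $V(Z,s)$ because $Z$ is an integer. The piecewise linear interpolation $V(\cdot,s)$ of $z\mapsto\min\{1,zs\}$ is concave and nondecreasing on $[0,\infty)$. Shift invariance and Jensen's inequality give

$$
\operatorname{cov}(\mathsf S;D_{N,k})\le\mathbb E\,V(Z,s)\le V(\beta,s).\qquad∎
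$$

*Proof of Theorem 1.* The first claim is Lemma 1(b). For $s<1$, take $D_s=D_{L,sL}$ and apply Lemma 2. For $s=1$, any type of slack $1$ works by Lemma 1(a), since $V(\beta,1)=\min\{1,\beta\}$. ∎

### 4.3 Few questions do not help

**Corollary 1.** Let $Q=\lfloor\beta n/L\rfloor\ge1$ and $s\in\{1/L,\dots,1\}$. Consider any method that builds a chunk set of cost at most $\beta n$ from $m$ independent fitting questions. There is a distribution on single-evidence questions of slack $s$ that some feasible chunk set covers completely, but on which the method's expected held-out coverage is at most

$$
\frac{n}{n-2L}\,V(\beta,s)+\frac mQ .
$$

*Proof.* Draw $Q$ pairs independently, with evidence uniform in $\{L+1,\dots,n-L\}$ and type from $D_s$. Let questions be uniform over this list. One full chunk per pair covers them all within budget.

The test question is a list entry already seen in fitting with probability at most $m/Q$. Otherwise it is independent of the output $S$. It is then covered with probability at most $\mathbb E\, n f_{D_s}(S)/(n-2L)$. Apply Proposition 1(a) and Theorem 1, and fix a list that is no better than average. ∎

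## 5 Setting 2: Stationary Questions

We now compare a blind index of rate $\beta$ with the optimum for the actual demand. Its *ratio* is

$$
R(\mathsf S)=\inf_{D:\ \mathrm{OPT}_\beta(D)>0}\ \frac{\operatorname{cov}(\mathsf S;D)}{\mathrm{OPT}_\beta(D)}.
$$

Coverage is linear in $D$ and $\mathrm{OPT}_\beta$ is convex in $D$. To bound $R$ from below, it therefore suffices to consider single types.

### 5.1 The exact ratio of the sliding window

**Theorem 2 (Sliding windows).** If $\beta$ is an integer, then $R(\mathsf W_\beta)=1$. If $\beta>1$ is not an integer, then

$$
R(\mathsf W_\beta)\ge\max\{1/2,\ t\},
$$

with equality whenever $tL/\beta$ is an integer, and in particular whenever the stride is a whole number of blocks.

*Proof.* The integer case is Lemma 1. Otherwise put $\sigma=1/\beta$ and $\theta=t\sigma=1-q\sigma$. Types of slack $1$ are always covered, so assume $s=\alpha+\gamma<1$.

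The probability $P=\operatorname{cov}(\mathsf W_\beta;\tau)$ is $\beta$ times the measure of the image of $I(\tau)$ in $\mathbb R/\sigma\mathbb Z$. This image is that of $[-\theta,-\theta+\alpha)\cup[-\gamma,0)$. Keeping only the longer interval gives

$$
P\ge\min\{1,\ \beta\max(\alpha,\gamma)\}\ge\tfrac12\min\{1,\beta s\}. \tag{3}
$$

If $s\le\theta$, the two intervals are disjoint subsets of $[-\theta,0)$, so $P=\beta s$. If $s\ge\theta$, they cover $[-\theta,0)$, so $P\ge t$. In both cases $P\ge t\min\{1,\beta s\}$. Lemma 1(a) now gives the lower bound.

For equality, take $\tau=(\theta,\theta)$. The two intervals coincide modulo $\sigma$, so $P=t$. For comparison, start chunks at a uniformly shifted copy $X$ of

$$
\{\,i\sigma/2+2q\sigma j:\ 0\le i<2q,\ j\in\mathbb Z\,\}.
$$

This is the standard tiling pattern for a two-point set, and it has density $\beta$. The set $X\cup(X-q\sigma)$ is a lattice of spacing $\sigma/2$. The two intervals of $I(\tau)$ are translates of each other by $q\sigma$, so $X$ meets $I(\tau)$ exactly when this lattice meets $[-1,-1+\theta)$. With Lemma 1(a), this gives

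$$
\mathrm{OPT}_\beta\big((\theta,\theta)\big)=\min\{1,2t\}. \tag{4}
$$

The ratio on this type is $t/\min\{1,2t\}=\max\{1/2,t\}$. ∎

QESChunker's overlap experiments use $\beta=3$. At that budget, any asymptotic advantage over $\mathsf W_3$ in the coverage term must come from the dependence of questions on position.

### 5.2 The optimal ratio is 5/6

Two windows already improve on $1/2$. For $\beta\le1$ we have $V(\beta,s)=\beta s$, so $R(\mathsf M_\beta)=1$.

For $\beta\ge1$, we have $V(\beta,s)=\min\{1,\beta s\}$ outside the range $1/(q+1)\le s\le1/q$. Inside that range, $V=(1-t)qs+t$, so $V$ is increasing and $V/s$ is nonincreasing. The quotient $V/\min\{1,\beta s\}$ is therefore smallest at $s=1/\beta$, and

$$
R(\mathsf M_\beta)\ \ge\ V(\beta,1/\beta)=1-\frac{t(1-t)}{\beta}\ \ge\ 2\sqrt2-2\approx0.828. \tag{5}
$$

When $L/\beta$ is an integer, the first inequality is tight on the type $(1/\beta,0)$, which $\mathsf W_\beta$ always covers.

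The quantity $\mathbb E_D\min\{1,\beta s\}$ is the value of the standard linear relaxation, attained by giving every full chunk weight $\beta/L$. Theorem 1 and (5) thus also show that the worst integrality ratio on stationary demands is exactly $2\sqrt2-2$. Reaching $5/6$ therefore needs a better index and also a bound on the optimum that is stronger than this relaxation.

The middle expression in (5) is below $5/6$ exactly when $4/3<\beta<3/2$. In this range we add a third window:

$$
\mathsf S^\star_\beta=(1-\varepsilon)\mathsf M_\beta+\varepsilon\mathsf W_\beta,\qquad
\varepsilon=1-\frac{\beta}{6t(1-t)}=\frac{(1-2t)(3t-1)}{6t(1-t)}. \tag{6}
$$

At all other budgets, set $\varepsilon=0$.

**Theorem 3 (Optimal blind ratio).** For every $L$ and $0<\beta\le L$, $R(\mathsf S^\star_\beta)\ge5/6$. If $\beta=q+\frac12>1$ and $2q+1$ divides $L$, the best ratio of any blind index of rate at most $\beta$ is exactly $1-\frac1{4\beta}$. In particular, it is $5/6$ at $\beta=3/2$.

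The third window helps pairs with a hit on one side and hurts pairs with hits on both sides. The next lemma shows that the optimum also loses on the latter pairs.

**Lemma 3 (Unavoidable waste).** Let $\alpha\ge\gamma$, let $s=\alpha+\gamma\in[2/3,3/4]$, and let

$$
0<c\le\min\{2(s-2/3),\ \gamma/2,\ 1/12\}.
$$

Then $\mathrm{OPT}_\beta((\alpha,\gamma))\le\beta s-c(\beta-1)$.

*Proof sketch.* Beyond rate $1$, chunks must overlap. Two overlapping chunks either cover some evidence twice or have been shortened, and either way coverage is lost. A minimal counterexample has enough structure to charge these losses without double counting. Appendix B gives the full proof. ∎

*Proof sketch of Theorem 3.* For the upper bound, apply Lemma 2 with $N=2q+1$ and $k=2$. Each of the two types in that demand can be covered completely, but no index averages more than $1-1/(4\beta)$ over them. For the lower bound, Lemma 1(a) suffices unless $2/3<s<3/4$, where Lemma 3 closes the gap. Appendix C gives the full proof. ∎

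**Algorithm 1: Blind index for a finite document**

1. **Input:** $n$, $L$, $\beta$. Compute $q$, $t$ and $\varepsilon$.
2. Give the rates $q$, $q+1$ and $\beta$ the weights $(1-\varepsilon)(1-t)$, $(1-\varepsilon)t$ and $\varepsilon$, respectively.
3. View the blocks as a cycle. From a uniformly random block, lay out consecutive stretches of $\lfloor wn\rfloor$ blocks, one for each weight $w$. Split any stretch that wraps around the end of the document.
4. In each resulting interval, run the corresponding window with a uniform phase. Keep the chunks that lie in the interval and avoid its last block.
5. **Return** all kept chunks.

By Proposition 1 and Theorem 3, the output $S$ always costs at most $\beta n$. Averaging over evidence blocks, every stationary demand $D$ satisfies

$$
\mathbb E f_D(S)\ \ge\ \tfrac56\max_{\operatorname{cost}(S')\le\beta n}f_D(S')-8L/n .
$$

## 6 Worked Comparison

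Table 1 gives exact coverage probabilities when $15$ divides $L$. The entries follow from Lemma 1, Theorem 1 and the proof of Theorem 2.

**Table 1.** Coverage of single types. The partition uses rate $1$, and the last three columns use rate $\beta$.

| $\beta$ (overlap) | Type $(\alpha,\gamma)$ | Partition $\mathsf W_1$ | Window $\mathsf W_\beta$ | Blind $\mathsf S^\star_\beta$ | $\mathrm{OPT}_\beta$ |
|---|---|---|---|---|---|
| $5/4$ (20%) | $(1/5,1/5)$ | $2/5$ | $1/4$ | $1/2$ | $1/2$ |
| $5/4$ (20%) | $(4/5,0)$ | $4/5$ | $1$ | $17/20$ | $1$ |
| $3/2$ (33%) | $(1/3,1/3)$ | $2/3$ | $1/2$ | $5/6$ | $1$ |
| $3/2$ (33%) | $(2/3,0)$ | $2/3$ | $1$ | $5/6$ | $1$ |

In the first row, adding 20% overlap lowers coverage from $40\%$ to $25\%$. The same storage reaches $50\%$ if three quarters of the document has no overlap and one quarter has 50% overlap. The last two rows are the conflicting types that force the constant $5/6$.

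## 7 Limitations

The results concern hit-gated coverage under a storage budget. They do not address the structural prior, the amount of returned context, or the probability of retrieving all of a question's evidence together. We ran no experiments. The sliding window's worst case has two distant hits, and we do not know how often this occurs in real corpora.

The ratio $5/6$ requires stationarity. By Corollary 1, concentrated questions can make full supervision far more valuable. Finally, we determine the optimal ratio exactly in the worst case over budgets, at integer and half-integer budgets, and for $\beta\le1$. Its exact value at other budgets remains open.

## 8 Conclusion

Under the hit gate, sliding windows work best when each block is stored a whole number of times. Such windows are optimal for every stationary demand, and mixing two of them gives the exact minimax coverage at fractional budgets. Spreading a fractional budget evenly can lose a factor of two. A mixture of at most three windows keeps $5/6$ of the stationary optimum, which is the most that can be guaranteed without seeing questions.

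## A Proof of Proposition 1

**Part (a).** Repeat $S$ with period $n$ and shift it by a uniform element of $\{0,\dots,n-1\}$. The resulting index has rate $\operatorname{cost}(S)/n\le\beta$. Every pair covered in the finite document is covered in each copy, so the coverage of the index is at least $f_D(S)$.

**Part (b).** Use steps 3–5 of Algorithm 1, with the mixture's weights $w_i$ and rates $\rho_i$. A window of rate $0$ costs nothing.

In an interval of $h$ blocks, no chunk is kept if $h\le L$. Otherwise the kept chunks start in a real interval of length $(h-L)/L$. For $\rho_i\ge1$, their cost is at most

$$
L\big(\rho_i(h-L)/L+1\big)\le\rho_i h.
$$

The total cost is therefore at most $\sum_i\rho_iw_in=\beta n$.

Now fix $L<r\le n-L$. The blocks $r-L+1,\dots,r+L$ lie in one interval of stretch $i$ with probability at least

$$
\frac{\lfloor w_in\rfloor-2L+1}{n}\ge w_i-\frac{2L}{n}.
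$$

In that event, every chunk of window $i$ containing $r$ is kept. The events are disjoint for different $i$, and the phases are independent of the layout. Summing over at most three windows proves the claim. ∎

## B Full Proof of Lemma 3

We show that every finite set $S$ of chunks satisfies

$$
\Big|\bigcup_{C\in S}T(C)\Big|\le(s-c)\sum_{C\in S}|C|+c\,\Big|\bigcup_{C\in S}C\Big|. \tag{7}
$$

To deduce the lemma, apply (7) to the chunks of an index that lie in $[0,x]$. Take expectations, divide by $x$, and let $x\to\infty$. This bounds the coverage by $(s-c)\beta+c$.

**A minimal counterexample.** Suppose that $S$ violates (7) and has as few chunks as possible. For $C\in S$, define

$$
\delta_C=1-|C|,\qquad d(C)=s|C|-|T(C)|\ge0,\qquad e(C)=\Big|T(C)\cap\bigcup_{C'\ne C}T(C')\Big|.
$$

Deleting $C$ lowers the left side of (7) by $|T(C)|-e(C)$ and the right side by at least $(s-c)|C|$. Minimality gives

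$$
d(C)+e(C)<c|C|\le c. \tag{8}
$$

If $C$ were contained in another chunk, or if $T(C)$ were empty, the left side of (8) would equal $s|C|$. So neither happens. In particular, $\delta_C<\alpha$.

The two intervals in (2) are disjoint because $s<1$. If $\gamma\le\delta_C<\alpha$, then $d(C)=\gamma+(1-s)\delta_C>c$, contradicting (8). Hence $\delta_C<\gamma$ and

$$
d(C)=(2-s)\delta_C\ge\tfrac54\delta_C,\qquad\text{so}\qquad\delta_C<\tfrac45c. \tag{9}
$$

**Two overlapping chunks.** Put $u=1-\alpha$, and note that $u\le1-s/2\le2/3$. Take $C=[a,b)$ and $C'=[a',b')$ in $S$ with $a<a'$ and overlap $\omega=b-a'>0$. Write $\delta,\delta'$ for $\delta_C,\delta_{C'}$, and put $\psi(C,C')=|T(C)\cap T(C')|$.

The right interval of $T(C)$ is $[a+u,b)$. It meets the right interval of $T(C')$ in length $(\omega-u)_+$. It meets the left interval of $T(C')$ in length

$$
\min\{\alpha-\delta,\ \gamma-\delta',\ \omega,\ s-\delta-\delta'-\omega\}_+ .
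$$

The first two entries exceed $c$, by (9) and $\alpha\ge\gamma\ge2c$. Therefore

$$
\psi(C,C')\ge(\omega-u)_++\min\{c,\ \omega,\ s-\delta-\delta'-\omega\}_+. \tag{10}
$$

**Tight neighbors.** Order $S$ from left to right. Call two consecutive chunks *tight* if they overlap and $\psi(C,C')<c\omega$. Since $c\omega\le\min\{c,\omega\}$, the minimum in (10) is then its last entry, and

$$
c\omega>\psi(C,C')\ge(\omega-u)_++(s-\delta-\delta'-\omega)_+. \tag{11}
$$

Our assumptions give $s-u\ge\frac32(s-\frac23)\ge\frac34c\ge cs$, that is, $u\le(1-c)s$. By (9) and (11), tight chunks satisfy

$$
\psi(C,C')+d(C)+d(C')\ge(\omega-u)+(s-\omega)_+=\max\{\omega,s\}-u\ge c\omega. \tag{12}
$$

**No chunk is tight with both neighbors.** By (11), a tight overlap has $\omega<u+c\le3/4$. Using (11) again,

$$
s-\delta-\delta'-\tfrac34c<\omega<u+\tfrac34c.
$$

Suppose that $(C,C')$ and $(C',C'')$ are both tight, with overlaps $\omega$ and $\omega'$. The signed overlap of $C$ and $C''$ is $\omega''=\omega+\omega'-1+\delta'$. By (9), $\delta+\delta'+\delta''<2.4c$. Hence

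$$
\omega''>2s-1-3.9c,\qquad
s-\delta-\delta''-\omega''>s+1-2u-3.9c\ge2s-1-3.9c.
$$

Now $2s-1=\frac13+2(s-\frac23)\ge4c+c$, so both left sides exceed $c$. Then (10) gives $\psi(C,C'')\ge c$, contradicting (8).

**Summation.** Let $\omega_i=|C_i\cap C_{i+1}|$ and $\psi_i=\psi(C_i,C_{i+1})$. Neighbors that are not tight have $\psi_i\ge c\omega_i$. Tight neighbors satisfy (12), and each $d(C_i)$ is used there at most once. Thus

$$
\sum_i\psi_i+\sum_id(C_i)\ge c\sum_i\omega_i .
$$

No chunk contains another, so $\sum_i\omega_i=\sum_i|C_i|-|\bigcup_iC_i|$. Each $T(C_{i+1})$ adds at most $|T(C_{i+1})|-\psi_i$ to the union of its predecessors. Consequently,

$$
\Big|\bigcup_iT(C_i)\Big|\le s\sum_i|C_i|-\sum_id(C_i)-\sum_i\psi_i\le s\sum_i|C_i|-c\sum_i\omega_i .
$$

This is (7), a contradiction. ∎

## C Full Proof of Theorem 3

**Half-integer budgets.** Let $N=2q+1$, so that $\beta=N/2$. The demand $D_{N,2}$ is supported on the types $(2/N,0)$ and $(1/N,1/N)$. The first is always covered by $\mathsf W_\beta$. The second has optimum $1$ by (4), since $t=1/2$ and $\theta=1/N$.

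An index of ratio $R$ therefore covers each of the two types with probability at least $R$. Lemma 2 gives

$$
R\le V(\beta,1/\beta)=1-\frac1{4\beta},
$$

and $\mathsf M_\beta$ attains this value by (5).

**Reduction of the lower bound.** By §5.2, it remains to treat $\beta=1+t$ with $1/3<t<1/2$. On this range $(1-2t)(3t-1)\le1/24$ and $1-t\ge1/2$. Moreover, both $1-2t$ and $3t-1$ are at most $1-t$. So (6) gives

$$
6t\varepsilon\le\min\{1-2t,\ 3t-1,\ 1/12\},\qquad 0<\varepsilon\le1/24. \tag{13}
$$

Fix a type. By reflection, assume $\alpha\ge\gamma$. Types of slack $1$ are always covered, so assume $s=\alpha+\gamma<1$. Write

$$
P=\operatorname{cov}(\mathsf W_\beta;\tau),\qquad p=(1-\varepsilon)V(\beta,s)+\varepsilon P.
$$

We must prove $p\ge\frac56\mathrm{OPT}_\beta(\tau)$.

Here $q=1$, so $[-1,0)$ has length $\sigma+\theta$. Reducing a subset of it modulo $\sigma$ loses measure at most $\theta$, and hence $P\ge\beta s-t$. Together with (3) and Lemma 1(a), this gives

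$$
0\le\Delta:=\min\{1,\beta s\}-P\le\min\{t,\ \beta\gamma\}. \tag{14}
$$

**Slack outside $(2/3,3/4)$.** If $s\le1/2$, then $V(\beta,s)=\beta s$, so $p\ge\frac{23}{24}\beta s$.

If $s\ge1/2$, then $V(\beta,s)=(1-t)s+t$, so

$$
p\ge\Lambda(s):=(1-t+2\varepsilon t)s+(1-2\varepsilon)t.
$$

The first two bounds in (13) yield

$$
\Lambda(2/3)=\frac{2+t-2\varepsilon t}{3}\ge\frac56\cdot\frac{2\beta}{3},\qquad
\Lambda(3/4)=\frac{3+t-2\varepsilon t}{4}\ge\frac56. \tag{15}
$$

The function $\Lambda$ is increasing and $\Lambda(s)/s$ is decreasing. Thus $p\ge\frac56\beta s$ for $1/2\le s\le2/3$, and $p\ge\frac56$ for $s\ge3/4$. Lemma 1(a) settles all these cases.

**Slack in $(2/3,3/4)$.** We may assume $p<\frac56\min\{1,\beta s\}$. Define $c>0$ by

$$
\tfrac65p=\beta s-ct.
$$

By Lemma 3, it suffices to verify the three upper bounds on $c$ required there.

First, put $x=s-2/3$. By (15), $p\ge\frac59\beta+(1-t)x$. Therefore

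$$
ct\le\Big(\beta-\tfrac65(1-t)\Big)x=\frac{11t-1}{5}\,x\le2tx,
$$

which gives $c\le2(s-2/3)$.

Next, write $p=p_0(s)-\varepsilon\Delta$, where

$$
p_0(s)=(1-\varepsilon)\big((1-t)s+t\big)+\varepsilon\min\{1,\beta s\}.
$$

The choice of $\varepsilon$ in (6) makes $p_0(1/\beta)=5/6$. We claim that $ct\le6t\varepsilon\Delta$.

- If $s\le1/\beta$, then $p_0(s)\ge\frac56\beta s$, because $p_0(s)/s$ is decreasing. Hence $ct\le\frac65\varepsilon\Delta\le6t\varepsilon\Delta$.

- If $s>1/\beta$, put $z=\beta s-1$. Then (6) gives $p_0(s)=\frac56+\frac{z}{6t}$, and $p<5/6$ implies $z<6t\varepsilon\Delta$. Hence

$$
ct=z\Big(1-\frac1{5t}\Big)+\frac65\varepsilon\Delta\le6t\varepsilon\Delta.
$$

So $c\le6\varepsilon\Delta$ in both cases. By (13) and (14),

$$
c\le6\varepsilon t\le\tfrac1{12},\qquad c\le6\varepsilon\beta\gamma\le\tfrac38\gamma\le\tfrac12\gamma.
$$

Lemma 3 now gives $\mathrm{OPT}_\beta(\tau)\le\beta s-ct=\frac65p$, as required. ∎
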